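\documentclass[a4paper,10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}

\title{On the limits of estimating the noise density\\ of a quantized autoregressive process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An AR(1) process with a known coefficient $\alpha\in(0,1)$ is observed through its integer part. For $s$-H\"older noise densities with tail index $\gamma>2$ and an analytic right tail, we determine the minimax pointwise risk up to logarithmic factors. It is governed by the continued fraction of $\alpha$: it is $n^{-s/(2s+5+\gamma)+o(1)}$ for almost every $\alpha$, but at least of order $(\ln n)^{-s}$ for rational $\alpha$. In a H\"older ball around a Gaussian density the risk is at least of order $(\ln n)^{-3s/2}$, for every $\alpha$.
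\end{abstract}

\section{Description of the problem}

A quantizer destroys all information about the shape of a distribution inside its cells, as long as the quantized variables are independent. Dependence may bring some of this information back, since the past of the signal moves the noise relative to the cells. We determine how much can be recovered in the simplest dynamic model.

Let $0<\alpha<1$ and $X_{-1}\in\R$ be fixed and known, and let
\[
X_t=\alpha X_{t-1}+\varepsilon_t,\qquad Y_t=\lfloor X_t\rfloor,\qquad t\geq 0,
\]
where the $\varepsilon_t$ are i.i.d.\ with density $g$. Only $Y_0,\ldots,Y_n$ are observed. (Rounding to the nearest integer gives the same problem for $X_t+1/2$, whose noise is a translate of $\varepsilon_t$.)

R\'asonyi \cite{ras} showed that quantized values identify the shift and scale of a known, possibly non-Gaussian law with a continuous, strictly increasing distribution function and a light tail. Building on \cite{r}, he deduced that the maximum likelihood estimator in the above model is consistent when $g$ is Gaussian, even for unknown $\alpha$. In both results the shape of the law is given in advance. We ask what it costs to give up this hypothesis.

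\begin{question}\label{qu}
At what rate can the density $g$ be estimated from $Y_0,\ldots,Y_n$?
\end{question}

If the $X_t$ were observed, the answer for densities of smoothness $s$ would be the classical $n^{-s/(2s+1)}$, see \cite{tsy}. We know of no earlier rate in the quantized case. The work on rounded time series in \cite{sc,gkt,bai,r,ras} is parametric. The nonparametric hidden Markov models of \cite{gll} have observation errors independent of the state, which rules out rounding. Closest in spirit is the paper of Johnstone and Raimondo \cite{jr}, where Diophantine approximation governs the minimax risk of periodic boxcar deconvolution. That problem is linear and diagonal in the Fourier basis. In ours the likelihood is a nonlinear function of $g$, and the observations need not be Markovian.

Our answer rests on the following picture. A perturbation of $g$ near a point $z$ changes the law of $(X_{t-1},X_t)$ along the line $x'=\alpha x+z$. If the perturbation oscillates quickly, then it is visible only where this line passes close to a point of $\Z^2$. The arithmetic of $\alpha$ decides how far out such points lie, and the tails of $g$ decide how often the process gets there.

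In Section \ref{hid} we make this precise and obtain a logarithmic lower bound at the Gaussian model of \cite{ras} (Theorem \ref{light} and Corollary \ref{gauss}). In Section \ref{heavy} we answer Question \ref{qu}, up to logarithmic factors, for the heavy-tailed densities of Assumptions \ref{hol} and \ref{tail} (Theorem \ref{main}). The estimator showing that the lower bound of that section is sharp is constructed in Section \ref{est}.

We write $P_g$, $E_g$ for probability and expectation when the noise density is $g$, and $P_g^n$ for the law of $(Y_0,\ldots,Y_n)$. The $\ell^1$ distance of such laws is denoted by $\|\cdot\|$, and $I_k:=[k,k+1)$. For $s>0$ let $s_0$ be the largest integer strictly below $s$ and
\[
\|f\|_{C^s}:=\max_{i\leq s_0}\|f^{(i)}\|_\infty+\sup_{x\neq y}\frac{|f^{(s_0)}(x)-f^{(s_0)}(y)|}{|x-y|^{s-s_0}}.
\]
Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $X_{-1}$, $s$ and on the objects $g_0$, $\gamma$, $B$ introduced below, and so does the meaning of ``$n$ large''. The notation $a\asymp b$ means $cb\leq a\leq Cb$.

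\section{Perturbations hidden by the quantizer}\label{hid}

We fix $s>0$ and a reference density of the following kind.

\begin{assumption}\label{an}
The probability density $g_0$ is strictly positive and extends holomorphically to the strip $|\mathrm{Im}\,\zeta|<1$. The function
\[
G(x):=\sup\{|g_0(\zeta)|:\ |\mathrm{Re}\,\zeta-x|\leq 4,\ |\mathrm{Im}\,\zeta|\leq 1/2\}
\]
satisfies $\sup_x(1+x^2)G(x)<\infty$.
\end{assumption}

\begin{remark}{\rm
Every Gaussian density satisfies Assumption \ref{an}. So does the Student-type density
\begin{equation}\label{stu}
g_0(x)=c_\gamma(1+x^2)^{-(1+\gamma)/2},\qquad\gamma>2,
\end{equation}
for which, in addition, $G\asymp g_0$. In general, Cauchy's estimates give
\begin{equation}\label{cau}
|g_0^{(j)}(x')|\leq 2^jj!\,G(x),\qquad |x'-x|\leq 3,\ j\geq 0.
\end{equation}}
\end{remark}

The perturbation depends on $n$, on a location $z\in[0,1]$ and on a width $0<w\leq 1/20$. Set
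\[
N:=\lceil 2\log_2n\rceil,\qquad \omega:=\frac{36N}{w\min(\alpha,1-\alpha)}.
\]
Choose smooth functions $\theta_0,\theta_1:\R\to[0,1]$ whose $j$th derivatives are bounded by $(6N/w)^j$ for $j\leq N$, and such that
\begin{itemize}
\item $\theta_0$ is even, equals $1$ on $[-w/2,w/2]$ and vanishes outside $[-w,w]$;
\item $\theta_1$ equals $1$ on $[w,1-w]$ and vanishes outside $[0,1]$.
\end{itemize}
Such cutoffs are standard, see Section 1.4 of \cite{hor}. One convolves the indicator of an interval with $N$ copies of a smooth even density, supported in an interval of length $w/(2N)$, whose derivative has $L^1$ norm at most $6N/w$. Define
\[
\delta(x):=\omega^{-s}\theta_0(x-z)\sin(\omega(x-z)),\qquad g_1:=g_0+\delta,\qquad \beta:=\int|\delta|\leq 2w\omega^{-s}.
\]
As $\delta$ is odd about $z$, its integral is zero. Since $\omega\geq N$, for large $n$ we have $|\delta|\leq g_0/2$, so $g_1$ is a probability density. Also $\beta\to0$, uniformly in $w$ and $z$. From $\|\delta^{(j)}\|_\infty\leq\omega^{-s}(2\omega)^j$, $j\leq N$, we get $\|\delta\|_{C^s}\leq C_s$ for large $n$, with $C_s$ depending on $s$ only. Finally, $\pi/\omega\leq w/2$, whence
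\begin{equation}\label{sep}
\max_{[0,1]}|\delta|=\omega^{-s},\qquad \int_z^{z+\pi/\omega}\delta=2\omega^{-s-1}.
\end{equation}

Call $k\in\Z$ \emph{exposed} if
\[
\dist(\alpha k+z,\Z)\leq 2w\quad\mbox{or}\quad\dist(\alpha(k+1)+z,\Z)\leq 2w.
\]
A given $k$ is exposed for a set of $z\in[0,1]$ of measure at most $8w$. We put
\[
\mathcal{E}_n:=\sum_{t=0}^nP_{g_0}(Y_t\mbox{ is exposed}).
\]

The first lemma concerns three consecutive steps of the process, of which the middle one is perturbed. It is essential that the third may be perturbed as well.

\begin{lemma}\label{osc}
Let Assumption \ref{an} hold and let $n$ be large. For $k,l\in\Z$, $\mu,y\in\R$ and $\psi\in\{g_0,\delta\}$, set $\Gamma:=G(k-\mu)G(y-\alpha l)$ and
\[
J_\psi(k,l,\mu,y):=\int_{I_k}\int_{I_l}g_0(x-\mu)\,\delta(x'-\alpha x)\,\psi(y-\alpha x')\,dx'\,dx.
\]
Then $J_\psi=0$ unless $|l-\alpha k|\leq3$. Moreover,
\begin{enumerate}
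\item[(a)] $|J_{g_0}|+|J_\delta|\leq Cn^{-2}\Gamma$ if $k$ is not exposed;
\item[(b)] $|J_{g_0}|\leq C\beta w\Gamma$ for every $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim holds because $\delta$ vanishes outside $[-w,1+w]$.

Let $\phi$ be smooth and supported in an interval of length at most $1$. Suppose that on this interval it is a product of at most three factors, the $i$th of which has $j$th derivative bounded by $A_i(6N/w)^j$ for $0\leq j\leq N$. By Leibniz's rule $|\phi^{(N)}|\leq(18N/w)^N\prod A_i$. Integrating by parts $N$ times,
\begin{equation}\label{ibp}
\Big|\int\phi(x)e^{\mathrm{i}\xi x}dx\Big|\leq2^{-N}\prod A_i\leq n^{-2}\prod A_i
\quad\mbox{if }|\xi|\geq\omega\min(\alpha,1-\alpha).
\end{equation}
By \eqref{cau}, $g_0$ may serve as such a factor, with $A_i$ a nearby value of $G$.

To prove (a), split $J_\psi$ by inserting the weights $\theta_1(x-k)$ and $1-\theta_1(x-k)$. In the first part we integrate in $x$ first. Apply \eqref{ibp} with
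\[
\phi(x)=\theta_1(x-k)\,g_0(x-\mu)\,\theta_0(x'-\alpha x-z),\qquad\xi=\pm\alpha\omega.
\]
The integral in $x$ is at most $n^{-2}G(k-\mu)$ in absolute value, and $|\psi(y-\alpha x')|\leq G(y-\alpha l)$ on $I_l$. So this part is bounded by $n^{-2}\Gamma$.

In the second part $x$ is within $w$ of some $k'\in\{k,k+1\}$. Thus $x'\mapsto\delta(x'-\alpha x)$ is supported in $[\alpha k'+z-2w,\alpha k'+z+2w]$. This interval contains no integer, so it lies inside $I_l$ or is disjoint from it. In the latter case the integral in $x'$ is zero. In the former it may be taken over $\R$, and \eqref{ibp} applies again. For $\psi=g_0$ we use
\[
\phi(x')=\theta_0(x'-\alpha x-z)\,g_0(y-\alpha x'),\qquad\xi=\pm\omega,
\]
and get the bound $n^{-2}G(y-\alpha l)$. For $\psi=\delta$ we expand the product of the two sines and use
\[
\phi(x')=\theta_0(x'-\alpha x-z)\,\theta_0(y-\alpha x'-z),\qquad\xi=\pm(1\pm\alpha)\omega.
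\]
This gives the bound $n^{-2}$. The integral vanishes unless $|y-\alpha l|\leq3$, and then $G(y-\alpha l)\geq g_0(0)>0$. Integration in $x$ completes the proof of (a).

For (b), write $J_{g_0}=\int\delta(v)H(v)\,dv$, where
\[
H(v):=\int_{I_k\cap\,\alpha^{-1}(I_l-v)}g_0(x-\mu)\,g_0(y-\alpha^2x-\alpha v)\,dx.
\]
The endpoints of the domain move with speed at most $1/\alpha$. The integrand and its derivative in $v$ are bounded by $2\Gamma$, by \eqref{cau}. Hence $H$ is $C\Gamma$-Lipschitz on $[z-w,z+w]$. Since $\int\delta=0$, we may replace $H(v)$ by $H(v)-H(z)$, and (b) follows.
\end{proof}

\begin{theorem}\label{light}
Let $0<\alpha<1$, $s>0$ and let Assumption \ref{an} hold. Let $L_n\geq1$ satisfy $\sum_{t=0}^nP_{g_0}(|X_t|>L_n)\leq1$; for rational $\alpha$ one may take $L_n=1$ instead. For large $n$ there are smooth densities $g_1=g_1^{(n)}$, equal to $g_0$ outside $[-1,2]$, with $|g_1-g_0|\leq g_0/2$ and $\|g_1-g_0\|_{C^s}\leq C_s$, such that
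\[
\max_{[0,1]}|g_1-g_0|\geq\frac{c}{(L_n\ln n)^{s}},\qquad
\sup_x\Big|\int_{-\infty}^x(g_1-g_0)\Big|\geq\frac{c}{(L_n\ln n)^{s+1}},
\]
and yet $\|P^n_{g_1}-P^n_{g_0}\|\to0$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Take $w=1/(50L_n)$. There are at most $5L_n$ integers with $|k|\leq L_n+1$, and $5L_n\cdot8w<1$. So we can choose $z$ such that none of them is exposed, and then $\mathcal{E}_n\leq1$. If $\alpha=p/q$, the choice $z=1/(2q)$, $w=1/(20q)$ leaves no integer exposed at all. In view of \eqref{sep}, only the last assertion needs proof.

Let $\Pi_t$ be the law of $(Y_0,\ldots,Y_n)$ when $\varepsilon_0,\ldots,\varepsilon_{t-1}$ have density $g_0$ and the later noises have density $g_1$. Then $\Pi_0=P^n_{g_1}$ and $\Pi_{n+1}=P^n_{g_0}$. The models behind $\Pi_t$ and $\Pi_{t+1}$ differ in the law of $\varepsilon_t$ only, so $\|\Pi_t-\Pi_{t+1}\|\leq\beta$. We use this for $t=0$ and $t=n$.

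For $1\leq t\leq n-1$, condition on the process up to time $t-2$. The conditional densities of $(Y_{t-1},Y_t,X_{t+1})$ at $(k,l,y)$ in the two models differ by
\[
(J_{g_0}+J_\delta)(k,l,\alpha X_{t-2},y),
\]
and after $X_{t+1}$ the two models evolve in the same way. Sum the absolute value over $k,l$ and integrate in $y$. By Lemma \ref{osc} and the decay of $G$, the non-exposed $k$ contribute at most $Cn^{-2}$ in total. An exposed $k$ contributes at most $\beta\int_{I_k}g_0(x-\alpha X_{t-2})\,dx$. Taking expectations,
\[
\|\Pi_t-\Pi_{t+1}\|\leq Cn^{-2}+\beta P_{g_0}(Y_{t-1}\mbox{ is exposed}).
\]
Altogether $\|P^n_{g_1}-P^n_{g_0}\|\leq C/n+\beta(2+\mathcal{E}_n)\to0$.
\end{proof}

We recall Le Cam's two-point inequality, see Chapter 2 of \cite{tsy}. For every estimator $\hat g_n$ based on $Y_0,\ldots,Y_n$ and every $x$,
\begin{equation}\label{lecam}
\max_{i=0,1}E_{g_i}|\hat g_n(x)-g_i(x)|\geq\frac{|g_1(x)-g_0(x)|}{2}\Big(1-\frac12\|P^n_{g_1}-P^n_{g_0}\|\Big).
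\end{equation}
The minimax risk over a class $\mathcal{G}$ of densities is defined as
\[
R_n(\mathcal{G}):=\inf_{\hat g_n}\,\sup_{g\in\mathcal{G}}\,\sup_{x\in[0,1]}E_g|\hat g_n(x)-g(x)|.
\]

\begin{corollary}\label{gauss}
Let $0<\alpha<1$ and let Assumption \ref{an} hold. Let $\mathcal{G}_0$ consist of the smooth positive densities $g$ that equal $g_0$ outside $[-1,2]$ and satisfy $\|g-g_0\|_{C^s}\leq C_s$. If $g_0$ is Gaussian then, for large $n$,
\[
R_n(\mathcal{G}_0)\geq c(\ln n)^{-3s/2}.
\]
If $g_0$ has finite moments of all orders then $n^aR_n(\mathcal{G}_0)\to\infty$ for every $a>0$.
\end{corollary}
\begin{proof}
In the Gaussian case the $X_t$ are Gaussian with bounded means and variances, so $L_n=C\sqrt{\ln n}$ is admissible. In the second case $\sup_tE_{g_0}|X_t|^p<\infty$ for every $p\geq1$, so a multiple of $n^{1/p}$ is admissible. Apply Theorem \ref{light} and \eqref{lecam}.
\end{proof}

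For Gaussian $g_0$, all members of $\mathcal{G}_0$ satisfy Assumptions 2.1 and 2.2 of \cite{ras}. Under those assumptions alone, therefore, no polynomial rate is possible for an unknown shape, whatever fixed degree of smoothness is imposed.

\section{The minimax rate for heavy-tailed noise}\label{heavy}

Heavy tails take the process to distant lattice points much more often. Fix $s>0$, $\gamma>2$ and $B\geq2$. From now on $\mathcal{G}$ is the class of probability densities satisfying the next two assumptions.

\begin{assumption}\label{hol}
We have $\|g\|_{C^s}\leq B$ and $g(x)\leq B(1+|x|)^{-1-\gamma}$ for all $x\in\R$.
\end{assumption}

\begin{assumption}\label{tail}
For $x>B$ we have $g(x)\geq x^{-1-\gamma}/B$. The restriction of $g$ to $(B,\infty)$ extends holomorphically to
\[
\mathcal{S}:=\{\zeta:\ \mathrm{Re}\,\zeta>B,\ |\mathrm{Im}\,\zeta|<\mathrm{Re}\,\zeta/B\},
\]
and $|g(\zeta)|\leq B|\zeta|^{-1-\gamma}$ there.
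\end{assumption}

The tails are not supposed to be known. We take $B\geq B_0(s,\gamma)$, where $B_0$ is so large that $\mathcal{G}$ contains the density \eqref{stu} and, for large $n$, all its perturbations $g_1$ from Section \ref{hid}.

Let $p_j/q_j$, $j\geq0$, be the convergents of the continued fraction of $\alpha$. They are in lowest terms, $1=q_0\leq q_1<q_2<\cdots$, and
\begin{equation}\label{cf}
|\alpha-p_j/q_j|\leq\frac1{q_jq_{j+1}}\leq\frac1{q_j^2},
\end{equation}
see \cite{khi}. For rational $\alpha$ the sequence ends with $p_j/q_j=\alpha$, and we then read $q_{j+1}=\infty$. Define
\[
h_n:=\min_j\,\max\Big\{\frac1{q_j},\ \Big(\frac{q_j^\gamma}{n}\Big)^{1/(2s+5)}\Big\}\in(0,1].
\]
We can now state our main result.

\begin{theorem}\label{main}
Let $0<\alpha<1$ be known, and let $s>0$, $\gamma>2$, $B\geq B_0(s,\gamma)$. For the class $\mathcal{G}$ given by Assumptions \ref{hol} and \ref{tail} and for all large $n$,
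\[
c\,h_n^s\,(\ln n)^{-s}\leq R_n(\mathcal{G})\leq C\,h_n^s\,(\ln n)^{\max(2s+4,\,\gamma+1)}.
\]
\end{theorem}

The irrationality exponent of an irrational $\alpha$ is
\[
\tau=1+\limsup_{j\to\infty}\frac{\ln q_{j+1}}{\ln q_j}\in[2,\infty].
\]
It equals $2$ for almost every $\alpha$ and, by Roth's theorem, for every algebraic irrational.

\begin{corollary}\label{exp}
In the setting of Theorem \ref{main}, if $\alpha$ is irrational then
\[
\limsup_{n\to\infty}\frac{-\ln R_n(\mathcal{G})}{\ln n}=\frac{s}{2s+5+\gamma},\qquad
\liminf_{n\to\infty}\frac{-\ln R_n(\mathcal{G})}{\ln n}=\frac{s}{2s+5+\gamma(\tau-1)}.
\]
In particular, $R_n(\mathcal{G})=n^{-s/(2s+5+\gamma)+o(1)}$ exactly when $\tau=2$. If $\alpha$ is rational then $R_n(\mathcal{G})\geq c(\ln n)^{-s}$ for large $n$.
\end{corollary}
\begin{proof}
For rational $\alpha$, $h_n$ is bounded away from zero. Let $\alpha$ be irrational, so that $h_n\to0$, and put $a=2s+5$. A maximum dominates any weighted geometric mean, so $h_n\geq n^{-1/(a+\gamma)}$. For $n=\lceil q_j^{a+\gamma}\rceil$ we have $h_n\leq1/q_j$. This gives the upper limit.

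Let $j$ be the largest index with $q_j\leq1/h_n$. Since $1/q_{j+1}<h_n$, the definition of $h_n$ forces
\begin{equation}\label{next}
nh_n^{2s+5}\leq q_{j+1}^\gamma.
\end{equation}
For finite $\tau$ this yields $n\leq h_n^{-a-\gamma(\tau-1)-o(1)}$. Conversely, for any $j$ and $n=\lfloor q_j^aq_{j+1}^\gamma\rfloor$, every term in the minimum defining $h_n$ is at least $1/q_j$. This gives the lower limit, including the value $0$ for $\tau=\infty$.
\end{proof}

\begin{remark}{\rm
The lower bounds hold a fortiori when $\alpha$ is unknown or Assumption \ref{tail} is dropped. The upper bound uses both the value of $\alpha$ and that assumption, and for rational $\alpha$ it is trivial. In the rational case and in Corollary \ref{gauss} we do not claim that the logarithmic rates are attained.}
\end{remark}

The proof of Theorem \ref{light} added up the effects of the visits to exposed cells. To reach the sharp exponent we have to add their squares. For this we use the forgetting property of backward smoothing kernels, a standard tool for hidden Markov models, see Chapter 4 of \cite{cmr}.

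\begin{lemma}\label{kl}
Let $g_0$ be given by \eqref{stu}. For large $n$ and all $z\in[0,1]$, $0<w\leq1/20$,
\[
\|P^n_{g_1}-P^n_{g_0}\|\leq\beta+C\big(n^{-3}+\beta^2w^2\mathcal{E}_n\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $Q^j$ be the model in which $\varepsilon_1,\ldots,\varepsilon_j$ have density $g_1$ and all other noises, including $\varepsilon_0$, have density $g_0$. The law of $(Y_0,\ldots,Y_n)$ is $P^n_{g_0}$ under $Q^0$, and it is within $\beta$ of $P^n_{g_1}$ under $Q^n$. So we have to compare $Q^0$ and $Q^n$. Fix $y_0,\ldots,y_n\in\Z$. Let $e_t=1$ if $y_t$ is exposed and $e_t=0$ otherwise.

\smallskip
\emph{Step 1: the effect of one perturbed noise.} Define
\[
Tf(y):=\int g_0(y-\alpha x)f(x)\,dx,\qquad\Delta f(y):=\int\delta(y-\alpha x)f(x)\,dx,
\]
and note that $\|\Delta f\|_\infty\leq(\beta/\alpha)\|f\|_\infty$. Put $a_0:=1_{I_{y_0}}g_0(\cdot-\alpha X_{-1})$, $b_0:=0$ and, recursively,
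\[
\varphi_t:=a_t+b_t,\qquad a_{t+1}:=1_{I_{y_{t+1}}}T\varphi_t,\qquad b_{t+1}:=1_{I_{y_{t+1}}}\Delta\varphi_t.
\]
Then $\varphi_t$ is the density of $X_t$ under $Q^n$ restricted to the event $\{Y_0=y_0,\ldots,Y_t=y_t\}$, and $M_t:=\int\varphi_t$ is the probability of this event. We have $|\delta|\leq g_0/2$, and $g_0$ varies by a bounded factor on intervals of length $2$. Therefore
\[
\varphi_t\asymp a_t\asymp M_t\ \mbox{ on }I_{y_t},\qquad Ta_t(y)\asymp M_t\,g_0(y-\alpha y_t),
\]
and $M_t\asymp M_{t-1}g_0(y_t-\alpha y_{t-1})$ for $t\geq1$. We will estimate
\[
U_t:=\frac{\|\Delta b_t\|_\infty}{M_t},\qquad V_t:=\Big\|\frac{Tb_t}{Ta_t}\Big\|_\infty.
\]
Both vanish if $b_t\equiv0$. Otherwise $t\geq1$ and $|y_t-\alpha y_{t-1}|\leq3$, so $M_t\asymp M_{t-1}$. Write
\[
b_t=1_{I_{y_t}}\Delta a_{t-1}+1_{I_{y_t}}\Delta b_{t-1}.
\]
On $I_{y_{t-1}}$ we have $a_{t-1}(x)=\int g_0(x-\mu)\,\nu(d\mu)$ with a positive measure $\nu$, and $G\asymp g_0$ gives $\int G(y_{t-1}-\mu)\,\nu(d\mu)\leq CM_{t-1}$. The images of the first summand under $T$ and $\Delta$ are $\int J_\psi(y_{t-1},y_t,\mu,\cdot)\,\nu(d\mu)$ with $\psi=g_0$ and $\psi=\delta$, respectively. The second summand is supported in $I_{y_t}$ and bounded by $U_{t-1}M_{t-1}$. So Lemma \ref{osc} gives
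\begin{align*}
V_t&\leq C(n^{-2}+\beta we_{t-1}+U_{t-1}),\\
U_t&\leq C(n^{-2}+\beta U_{t-1})\quad\mbox{if }e_{t-1}=0.
\end{align*}
In any case $U_t\leq(\beta/\alpha)^2\|\varphi_{t-1}\|_\infty/M_t\leq C\beta^2\leq C\beta w$. As $\beta\to0$, for large $n$ we get $U_t\leq C(n^{-2}+\beta we_{t-1})+U_{t-1}/2$. Convolution with a geometric sequence is bounded on $\ell^\infty$ and on $\ell^2$, hence
\begin{equation}\label{vv}
\max_tV_t\leq C(n^{-2}+\beta w),\qquad\sum_{t=1}^nV_t^2\leq C\Big(n^{-3}+\beta^2w^2\sum_{t=0}^ne_t\Big).
\end{equation}

\emph{Step 2: forgetting.} On the event $\{Y_0=y_0,\ldots,Y_j=y_j\}$, the density of $X_{j+1}$ is $Ta_j$ under $Q^{j-1}$ and $Ta_j+Tb_j$ under $Q^j$. Afterwards the two models evolve in the same way. So for $1\leq j\leq t\leq n$,
\[
\frac{Q^j(y_0,\ldots,y_t)}{Q^{j-1}(y_0,\ldots,y_t)}=1+r_{j,t},\qquad
r_{j,t}:=E^{Q^{j-1}}\Big[\frac{Tb_j}{Ta_j}(X_{j+1})\,\Big|\,y_0,\ldots,y_t\Big].
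\]
In particular $|r_{j,t}|\leq V_j$. Setting $r_{j,j-1}:=0$, we claim that
\begin{equation}\label{forget}
|r_{j,t}-r_{j,t-1}|\leq C\rho^{t-j}V_j,\qquad t\geq j,
\end{equation}
with a constant $0<\rho<1$. Only $t\geq j+2$ needs proof. Work under $Q^{j-1}$, and let $f_i$ be the density of $X_i$ given $y_0,\ldots,y_i$. For $j\leq i<t$, the density of $X_i$ given $y_0,\ldots,y_t$ and $X_{i+1}=x'$ is
\[
\frac{f_i(x)g_0(x'-\alpha x)}{\int f_i(u)g_0(x'-\alpha u)\,du}\geq(1-\rho)f_i(x),
\]
because $f_i$ is supported in an interval of length one. This kernel does not depend on $t$, and by the minorization it contracts total variation distances by the factor $\rho$. The laws of $X_{j+1}$ given $y_0,\ldots,y_t$ and given $y_0,\ldots,y_{t-1}$ arise from two laws of $X_{t-1}$ through the same $t-j-2$ kernels. This proves \eqref{forget}.

\smallskip
\emph{Step 3: the relative entropy.} Let $\Lambda_0:=1$ and
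\[
\Lambda_t:=\frac{Q^n(y_0,\ldots,y_t)}{Q^0(y_0,\ldots,y_t)}=\prod_{j=1}^t(1+r_{j,t}),\qquad\ell_t:=\ln\frac{\Lambda_t}{\Lambda_{t-1}}.
\]
For large $n$ all $V_j$ are at most $1/2$, so \eqref{forget} gives $|\ell_t|\leq C\sum_{j\leq t}\rho^{t-j}V_j$. Hence $\sum\ell_t^2\leq C\sum V_t^2$, and $|\ell_t|\leq1$ for large $n$ by \eqref{vv}. Now substitute $Y_t$ for $y_t$. As $E_{g_0}e^{\ell_t}=1$, and $e^x-1-x\leq x^2$ for $|x|\leq1$, the Kullback--Leibler divergence satisfies
\[
-E_{g_0}\ln\Lambda_n=\sum_{t=1}^nE_{g_0}[e^{\ell_t}-1-\ell_t]\leq C\big(n^{-3}+\beta^2w^2\mathcal{E}_n\big).
\]
Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $g_0$ be given by \eqref{stu}. If $|\sum_{i=0}^t\alpha^i\varepsilon_{t-i}|>x$ then $|\varepsilon_{t-i}|>(1-\sqrt\alpha)\alpha^{-i/2}x$ for some $i$. A union bound shows that
\begin{equation}\label{xtail}
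\sup_tP_{g_0}(|X_t|>x)\leq Cx^{-\gamma},\qquad x>0.
\end{equation}
Let $j$ be the largest index with $q_j\leq1/h_n$, so that \eqref{next} holds. Take $w:=h_n/20$ and
\[
Z:=\{z\in[0,1]:\ \dist(z,q_j^{-1}\Z)\geq1/(4q_j)\},
\]
a set of measure $1/2$. For $z\in Z$ and $|k|\leq q_{j+1}/8$, \eqref{cf} gives
\[
\dist(\alpha k+z,\Z)\geq1/(8q_j)>2w.
\]
Thus $Y_t$ can be exposed only if $|X_t|>q_{j+1}/8-1$, and even then only for a set of $z$ of measure at most $8w$. Averaging over $Z$ and using \eqref{xtail}, we find $z\in Z$ with $\mathcal{E}_n\leq Cnwq_{j+1}^{-\gamma}$. (This is zero if $q_{j+1}=\infty$.) Since $\beta\leq2w(w/N)^s$, \eqref{next} implies
\[
\beta^2w^2\mathcal{E}_n\leq CN^{-2s}\,nh_n^{2s+5}q_{j+1}^{-\gamma}\leq CN^{-2s}\to0.
\]
By Lemma \ref{kl}, $\|P^n_{g_1}-P^n_{g_0}\|\to0$. Now \eqref{sep} and \eqref{lecam} give $R_n(\mathcal{G})\geq c\omega^{-s}\geq c(h_n/\ln n)^s$.
\end{proof}

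\section{An estimator attaining the rate}\label{est}

The data tell us whether $(X_t,X_{t+1})$ lies in a quadrant with vertex in $\Z^2$. Just after a large jump, the probability of such a quadrant varies slowly when the vertex moves in the direction $(1,\alpha)$. We may therefore differentiate it numerically, using the lattice points of a long thin parallelogram.

Fix $z\in[0,1]$, the point at which $g$ is to be estimated. All bounds below are uniform in $z$ and in $g\in\mathcal{G}$. Let $h:=h_n$ and let $p/q$ be a convergent attaining the minimum in its definition, so that
\begin{equation}\label{hq}
1/q\leq h\leq1,\qquad q^\gamma\leq nh^{2s+5}.
\end{equation}
Set
\[
d:=\lceil\log_2n\rceil,\qquad m:=8d^2,\qquad K:=\lceil20B\rceil mq.
\]
If $4mh>1$, the estimator $0$ already satisfies the upper bound of Theorem \ref{main}. So we assume $4mh\leq1$. Define
\[
\mathcal{B}:=[4K,4K+mq)\times[z,z+4mh),\qquad\mathcal{N}:=\{(k,l)\in\Z^2:\ (k,l-\alpha k)\in\mathcal{B}\}.
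\]
Each $k$ occurs in at most one pair of $\mathcal{N}$. We denote the coordinates in $\mathcal{B}$ by $(u,v)$ and put $\mathcal{L}:=\alpha\partial_v^2-\partial_u\partial_v$.

The next proof uses the norming set method of scattered data approximation, see Chapter 3 of \cite{wen}, together with a classical counting argument, as in Lemma 1 of \cite{jr}.

\begin{lemma}\label{wei}
There are real weights $W_{kl}$, $W'_{kl}$, $(k,l)\in\mathcal{N}$, such that
\[
\sum W_{kl}\pi(k,l-\alpha k)=\mathcal{L}\pi(4K,z),\qquad\sum W'_{kl}\pi(k,l-\alpha k)=\partial_u\pi(4K,z)
\]
for every polynomial $\pi$ of degree at most $d$ in each variable, and
\[
\sum|W_{kl}|\leq\frac2{h^2},\qquad\sum W_{kl}^2\leq\frac4{h^5q},\qquad\sum|W'_{kl}|\leq\frac1q.
\]
\end{lemma}
\begin{proof}
Cut $\mathcal{B}$ into $m^2$ boxes of size $q\times4h$. As $k=k_0+i$ runs through $q$ consecutive integers and $l$ through $\Z$, the numbers $l-\alpha k_0-ip/q$ run exactly once through a translate of $q^{-1}\Z$. By \eqref{cf} they differ from $l-\alpha k$ by less than $1/q$. Since $4h-2/q\geq2h$, each box contains at least $\lfloor2hq\rfloor\geq hq$ of the points $(k,l-\alpha k)$.

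Markov's inequality says that, on an interval of length $\ell$, differentiation increases the supremum norm of a polynomial of degree at most $d$ by a factor of at most $2d^2/\ell$. On $\mathcal{B}$ this factor is $1/(4q)$ for $\partial_u$ and $1/(16h)$ for $\partial_v$. Let $M:=\sup_{\mathcal{B}}|\pi|$. It follows that $|\mathcal{L}\pi|\leq M/h^2$ and $|\partial_u\pi|\leq M/(4q)$ on $\mathcal{B}$, and that $\pi$ oscillates by at most $M/2$ on each box.

Let $A_i(\pi)$ be the average of $\pi$ over the points $(k,l-\alpha k)$ in the $i$th box. By the last observation $M\leq2\max_i|A_i(\pi)|$. The Hahn--Banach theorem now represents $\mathcal{L}\pi(4K,z)$ as $\sum_i\kappa_iA_i(\pi)$ with $\sum|\kappa_i|\leq2/h^2$. Spreading each $\kappa_i$ equally over the points of its box gives weights with $|W_{kl}|\leq2/(h^3q)$, and both bounds on $W$ follow. The weights $W'$ are obtained in the same way.
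\end{proof}

Write $\bar F(x):=\int_x^\infty g$. For $|\mu|\leq K$ put $f:=g(\cdot-\mu)$ and
\[
D(u,v):=\int_{2K}^uf(x)\bar F(v+\alpha(u-x))\,dx,\qquad D_0(u):=\int_{2K}^uf(x)\,dx.
\]

\begin{lemma}\label{bias}
For large $n$, $g\in\mathcal{G}$ and $|\mu|\leq K$,
\begin{align*}
\Big|\sum W_{kl}D(k,l-\alpha k)-f(4K)g(z)\Big|&\leq CK^{-1-\gamma}m^{s+2}h^s,\\
\Big|\sum W'_{kl}D_0(k)-f(4K)\Big|&\leq CK^{-1-\gamma}mh^s.
\end{align*}
\end{lemma}
\begin{proof}
We have $(\partial_u-\alpha\partial_v)D=f(u)\bar F(v)$, and so $\mathcal{L}D=f(u)g(v)$. We need to approximate $D$ by polynomials. Write $D=D_1+D_2$ with
\[
D_1:=\int_0^Kf(u-r)\bar F(v+\alpha r)\,dr,\qquad D_2:=\int_K^{u-2K}f(u-r)\bar F(v+\alpha r)\,dr.
\]
Let $u$ range over the complex disc $\mathbb{D}$ with centre $4K$ and radius $K/(10B)$, the second integral being taken along a segment. Note that $K\to\infty$ with $n$. By Assumption \ref{tail} and Cauchy's estimate, $f$ is holomorphic at all the points $u-r$ that occur, with $|f|\leq CK^{-1-\gamma}$ and $|f'|\leq CK^{-2-\gamma}$ there. The formula $\bar F(\zeta)=\int_0^\infty g(\zeta+r)\,dr$ extends $\bar F$ to $\mathcal{S}$, with $|\bar F(\zeta)|\leq C(\mathrm{Re}\,\zeta)^{-\gamma}$. Hence $D_2$ is holomorphic on $\mathbb{D}\times\{|v|<3\}$ and bounded by $CK^{-2\gamma}\leq CK^{-1-\gamma}$.

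For real $v\in[0,2]$ we have $|D_1|\leq CK^{-1-\gamma}$, as $\bar F$ is integrable on $(0,\infty)$. Integration by parts gives
\[
\alpha\,\partial_vD_1=f(u-K)\bar F(v+\alpha K)-f(u)\bar F(v)+\int_0^Kf'(u-r)\bar F(v+\alpha r)\,dr.
\]
Since $\|\bar F\|_{C^{s+1}}\leq1+B$, we conclude that the $C^{s+2}$ norm of $D(u,\cdot)$ on $[0,2]$ is at most $CK^{-1-\gamma}$, uniformly in $u\in\mathbb{D}$. Its derivatives in $v$ up to order $s_0+2$ are holomorphic in $u$.

Expand $D$ in $v$ at $z$ up to degree $s_0+2\leq d$, and then expand each coefficient in $u$ at $4K$ up to degree $d$. As $mq$ is at most half the radius of $\mathbb{D}$, the resulting polynomial $\pi$ satisfies
\[
\sup_{\mathcal{B}}|D-\pi|\leq CK^{-1-\gamma}\big((mh)^{s+2}+2^{-d}\big),\qquad\mathcal{L}\pi(4K,z)=f(4K)g(z).
\]
By \eqref{hq}, $2^{-d}\leq1/n\leq h^{s+2}$. So Lemma \ref{wei} gives the first inequality.

The function $D_0$ is holomorphic and bounded by $CK^{-\gamma}$ on $\mathbb{D}$. Its Taylor polynomial of degree $d$ thus approximates it within $CK^{-\gamma}2^{-d}$ on $[4K,4K+mq]$. The second inequality follows from Lemma \ref{wei} and $K/q\leq Cm$.
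\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
In this proof $t$ runs over the odd integers in $[1,n-1]$. Let $\chi_t:=1_{\{-K\leq Y_{t-1}<K\}}$ and
\[
\xi_t:=\chi_t\sum_{\mathcal{N}}W_{kl}1_{\{2K\leq Y_t<k,\ Y_{t+1}\geq l\}},\qquad
\xi'_t:=\chi_t\sum_{\mathcal{N}}W'_{kl}1_{\{2K\leq Y_t<k\}}.
\]
Put $S:=\sum_t\xi_t$ and $S':=\sum_t\xi'_t$. The estimator $\hat g_n(z)$ is the point of $[0,B]$ nearest to $S/S'$, and $0$ if $S'=0$. We compare $S$ and $S'$ with the unobserved quantity
\[
\lambda:=\sum_t\chi_t\,g(4K-\alpha X_{t-1}),
\]
whose typical size is $\lambda_0:=nK^{-1-\gamma}$.

All thresholds above are integers, so $Y$ may be replaced by $X$ in the indicators. Let $\mathcal{F}_t:=\sigma(X_0,\ldots,X_t)$. On $\{\chi_t=1\}$ the number $\mu=\alpha X_{t-1}$ satisfies $|\mu|\leq K$. The conditional expectations of $\xi_t$ and $\xi_t'$ given $\mathcal{F}_{t-1}$ are then precisely the two sums in Lemma \ref{bias}.

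We turn to the second moments. Let $(k,l),(k',l')\in\mathcal{N}$ with $k\leq k'$. As $l'\geq\alpha k'$, the two corresponding events in $\xi_t$ together imply $2K\leq X_t<k$ and $\varepsilon_{t+1}\geq\alpha(k'-X_t)$. On $\{\chi_t=1\}$ this has conditional probability at most
\[
CK^{-1-\gamma}\int_{-\infty}^k\bar F(\alpha(k'-x))\,dx\leq CK^{-1-\gamma}(1+k'-k)^{1-\gamma}.
\]
Since $\gamma>2$, the last factor is summable in $k'-k$. Hence
\[
E_g\xi_t^2\leq CK^{-1-\gamma}\sum W_{kl}^2\leq\frac{CK^{-1-\gamma}}{h^5q}.
\]
Also $E_g(\xi'_t)^2\leq q^{-2}\bar F(K)\leq CmK^{-1-\gamma}/q$, which obeys the same bound because $mh\leq1$. The variables $\xi_t-E_g[\xi_t|\mathcal{F}_{t-1}]$, $t$ odd, are orthogonal, and the same is true for $\xi_t'$. By \eqref{hq},
\[
\frac1{\lambda_0h^5q}=\frac{K^{1+\gamma}}{nh^5q}\leq Cm^{1+\gamma}h^{2s}.
\]
Combining these bounds with Lemma \ref{bias},
\begin{equation}\label{err}
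E_g|S-\lambda g(z)|+E_g|S'-\lambda|\leq C\lambda_0h^s\big(m^{s+2}+m^{(1+\gamma)/2}\big).
\end{equation}

Next, $\sum_{i=0}^n|X_i|\leq(|X_{-1}|+\sum_{i=0}^n|\varepsilon_i|)/(1-\alpha)$. By Chebyshev's inequality this is at most $Cn$ outside an event of probability $C/n$. When it is, at most $Cn/K=o(n)$ of the $\chi_t$ vanish, and Assumption \ref{tail} gives $\lambda\geq c\lambda_0$.

Finally, whenever $\lambda>0$,
\[
|\hat g_n(z)-g(z)|\leq\frac2\lambda\big(|S-\lambda g(z)|+B|S'-\lambda|\big).
\]
Indeed, if $|S'-\lambda|\leq\lambda/2$ this follows from $S/S'-g(z)=(S-g(z)S')/S'$, and otherwise the right-hand side exceeds $B$. Using \eqref{err}, we obtain
\[
E_g|\hat g_n(z)-g(z)|\leq Ch^s\big(m^{s+2}+m^{(1+\gamma)/2}\big)+C/n.
\]
Since $1/n\leq h^s$ and $m\leq C(\ln n)^2$, the theorem follows.
\end{proof}

\end{document}
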